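# A Short Convergence Proof for Online Stochastic Approximation of Convex Problems with an Expectation Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the online stochastic approximation (OSA) algorithm that Kouri, Staudigl and Surowiec developed for PDE-constrained optimization under uncertainty. The setting is a feasible convex problem with one expectation constraint, posed on a bounded closed convex subset of a Hilbert space and accessed through an unbiased, bounded oracle. Their main theorem states that $N$ steps of size $\lfloor N^a\rfloor^{-1/2}$, $0<a\le1$, give an expected objective error of at most $\mathcal O(N^{-a/2})$. We prove this theorem in a few lines from one projection inequality, with constants no larger than theirs. If a strictly feasible point exists, the same inequality yields their $\mathcal O(N^{-a/2})$ feasibility bound, with no drift lemma and no estimate on the growth of the multipliers. If the objective is also strongly convex, it yields the same rate for the mean-square error of the averaged control.

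**Keywords** Stochastic Approximation · Expectation Constraints · Primal-Dual Methods · PDE-Constrained Optimization

**Mathematics Subject Classification (2010)** 65K05, 90C15, 90C25

## 1 Introduction

In this paper, we simplify the convergence analysis of the OSA algorithm of Kouri, Staudigl and Surowiec [4]. The algorithm addresses convex problems

$$\min_{z\in\mathcal Z_{\rm ad}} j(z)\quad\text{subject to}\quad\Phi(z)\le\varepsilon, \tag{1.1}$$

where $\mathcal Z_{\rm ad}$ is a bounded closed convex subset of a Hilbert space, and $j$ and $\Phi$ are known only through samples. In [4], the constraint is a relaxation of a pointwise bound on the solution of a random elliptic PDE.

Suppose that the oracle is unbiased and bounded, and that the step size is $\lfloor N^a\rfloor^{-1/2}$ with $a\in(0,1]$. Let $\bar z_N$ be the average of the first $N$ iterates and let $z^\star$ solve (1.1). The main result [4, Thm. 1] is

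$$\mathbb E[j(\bar z_N)-j(z^\star)]\le\mathcal O(N^{-a/2}). \tag{1.2}$$

Its companion [4, Prop. 4], which uses a strictly feasible point, is

$$\mathbb E[\Phi(\bar z_N)]\le\varepsilon+\mathcal O(N^{-a/2}). \tag{1.3}$$

Our proof rests on two observations.

1. Measure each step from the *unconstrained* stochastic gradient step. The rest of the iteration, including the multiplier update, is then covered by one inequality (Lemma 1). The textbook stochastic gradient argument [8] gives (1.2).
2. That inequality holds for multipliers of either sign. We may therefore subtract a constant $\mu$ from the multiplier and add $\mu$ times the constraint to the objective. The same argument then gives (1.3).

The iteration is due to Neely and Yu [7] and to Yu, Neely and Wei [10]; see also [9]. The proofs of the objective bound in [4, 7, 9, 10] share one pattern, stated concisely in [7, Lemmas 3, 4 and Thm. 1]. A three-point inequality retains the squared increment $\|z_{k+1}-z_k\|^2$, and a drift estimate for the squared multiplier is added. A further estimate then absorbs the objective gradient into the squared increment by completing a square. We keep the Lyapunov function of these works and the cancellation on which it relies. However, we never estimate the increment, so both the three-point inequality and the absorption step disappear.

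The saving is larger for (1.3). All four works first bound the multiplier and then convert that bound into feasibility by controlling the increments. In [4, 9, 10], the multiplier bound comes from a multi-step drift condition and a stochastic drift lemma. For i.i.d. data, Neely and Yu [7, Thm. 5] obtain it more directly from a Lagrange multiplier. Our argument needs neither the bound nor the conversion.

The ingredients we use are classical. Splitting a step into a gradient part and a proximal part is standard for incremental proximal methods [1]. Measuring the dual iterate from a fixed multiplier is standard for saddle-point methods [6] and also appears in queueing [3]. Closest to our second observation are Madavan and Bose [5], who use the same shifted Lyapunov function for a method with two samples per step. Their proof bounds the second moment of the multiplier and needs a small sum of squared step sizes, whereas here that sum grows with $N$ when $a<1$. Other algorithms are treated in [2], by a primal-dual gap analysis with linearized constraints, and in [11], without strict feasibility. Our contribution is the combination of these devices into a short proof for OSA itself.

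Section 2 fixes the assumptions. Section 3 recalls the algorithm, proves (1.2) and (1.3), and derives a rate for the controls in the strongly convex case. No result of the cited works is used in the proofs. Statement numbers from [4] refer to its manuscript version.

## 2 Notation and Problem Description

Let $\mathcal Z$ be a separable real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $g\triangleq\Phi-\varepsilon$, where $\varepsilon>0$ is fixed.

**Assumption 1** *The set $\mathcal Z_{\rm ad}\subset\mathcal Z$ is closed and convex with diameter $R<\infty$. The functions $j,\Phi:\mathcal Z\to\mathbb R$ are convex and continuous, and (1.1) has a feasible point.*

By weak compactness, (1.1) has a solution. We fix one, call it $z^\star$, and set $j^\star\triangleq j(z^\star)$. The projection $P$ onto $\mathcal Z_{\rm ad}$ satisfies

$$(x-P(x),\,z-P(x))\le0\qquad\forall\,x\in\mathcal Z,\ z\in\mathcal Z_{\rm ad}. \tag{2.1}$$

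*Example 1* In [4], $\mathcal Z=L^2(D)$ and $\mathcal Z_{\rm ad}$ is given by pointwise bounds. The state $u_\xi(z)=S_\xi z+u_\xi(0)$ solves a linear elliptic PDE with random input $\xi$, and

$$j(z)=\mathbb E[J_0(u_{\xi}(z))]+J_1(z),\qquad \Phi(z)=\mathbb E\Big[\int_D\varphi\big(\psi(\cdot,\xi)-u_{\xi}(z)\big)\,dx\Big].$$

Here $J_0$, $J_1$ and $\varphi\ge0$ are convex and continuously differentiable, $\varphi'$ is Lipschitz, and $\varphi$ vanishes exactly on $(-\infty,0]$. Since the state is affine in $z$, both $j$ and $\Phi$ are convex. It is assumed in [4] that some $\hat z\in\mathcal Z_{\rm ad}$ satisfies $u_\xi(\hat z)\ge\psi$ a.e./a.s. Then $\Phi(\hat z)=0<\varepsilon$, so $\hat z$ is strictly feasible for (1.1).

## 3 The Algorithm

### 3.1 The Stochastic Oracle

As in [4], the convergence theory sees the problem only through an oracle. Let $\mathcal F_k$ be the information available before the $k$th call, and write $\mathbb E_k\triangleq\mathbb E[\,\cdot\,|\mathcal F_k]$.

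**Definition 1** Queried at an $\mathcal F_k$-measurable point $z_k\in\mathcal Z_{\rm ad}$, a *stochastic oracle* returns $\mathcal F_{k+1}$-measurable elements $J_k',G_k'\in\mathcal Z$ and $G_k\in\mathbb R$ such that, almost surely,

1. $\mathbb E_k[J_k']\in\partial j(z_k)$, $\ \mathbb E_k[G_k']\in\partial g(z_k)$ and $\mathbb E_k[G_k]=g(z_k)$;
2. $\|J_k'\|\le D_1$, $\ \|G_k'\|\le D_2$ and $|G_k|\le M$, for constants $D_1,D_2,M$.

For differentiable $j$ and $\Phi$, these are the conditions of [4, Def. 2], without the objective values, which the algorithm never uses. We do not require the sampled functions to be convex.

Define the sampled linearization of the constraint and a constant $K$ by

$$\ell_k(z)\triangleq G_k+(G_k',z-z_k),\qquad K\triangleq M+D_2R.$$

Then $|\ell_k|\le K$ on $\mathcal Z_{\rm ad}$, and the subgradient inequalities give

$$\mathbb E_k[(J_k',z^\star-z_k)]\le j^\star-j(z_k),\qquad \mathbb E_k[\ell_k(z^\star)]\le g(z^\star)\le0. \tag{3.1}$$

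### 3.2 The Iteration

Starting from a deterministic $z_1\in\mathcal Z_{\rm ad}$ and $w_1=0$, OSA [4, Alg. 1, 2] computes

$$z_{k+1}=P\Big(z_k-\frac\gamma\alpha\Big(J_k'+\frac{w_k}\gamma G_k'\Big)\Big),\qquad w_{k+1}=\max\{0,\,w_k+\ell_k(z_{k+1})\},$$

and reports $\bar z_N\triangleq\frac1N\sum_{k=1}^Nz_k$. In [4], the steps are grouped into epochs of length $\Delta_N$, each started from the final pair $(z,w)$ of the previous one. The convergence results there take

$$\gamma=\sqrt{\Delta_N},\qquad\alpha=\Delta_N,\qquad\Delta_N=\lfloor N^a\rfloor,\qquad a\in(0,1], \tag{3.2}$$

in every epoch. The epochs therefore join into one uninterrupted run. With $\eta\triangleq\Delta_N^{-1/2}$ and $\lambda_k\triangleq\eta w_k$, this run reads

$$z_{k+1}=P(z_k-\eta J_k'-\eta\lambda_kG_k'),\qquad\lambda_{k+1}=\max\{0,\,\lambda_k+\eta\ell_k(z_{k+1})\},\qquad\lambda_1=0. \tag{3.3}$$

Since $N^a/2\le\Delta_N\le N$, we have

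$$\frac1{\eta N}\le\eta\le2N^{-a/2}. \tag{3.4}$$

By induction, $(z_k,\lambda_k)$ is $\mathcal F_k$-measurable and $0\le\lambda_k\le k\eta K$. Moreover, $g(z_k)\le M$ and $j(z_k)\le j^\star+D_1R$ by Definition 1, and continuous convex functions are bounded below on bounded sets. Hence all expectations below are finite.

### 3.3 A Preparatory Estimate

**Lemma 1** *Let $\ell$ be a continuous affine function on $\mathcal Z$ with gradient $q$. Let $y\in\mathcal Z$, $\nu\in\mathbb R$ and $z^+\triangleq P(y-\eta\nu q)$. Then, for all $z\in\mathcal Z_{\rm ad}$,*

$$\|z^+-z\|^2+\big(\nu+\eta\ell(z^+)\big)^2\le\|y-z\|^2+\nu^2+2\eta\nu\,\ell(z)+\eta^2\ell(z^+)^2.$$

*Proof* By convexity of $\|\cdot\|^2$ and then (2.1),

$$\|z^+-z\|^2-\|y-z\|^2\le2(y-z^+,z-z^+)\le2\eta\nu\,(q,z-z^+)=2\eta\nu\big(\ell(z)-\ell(z^+)\big).$$

Add $(\nu+\eta\ell(z^+))^2$ to both sides. On the right, the terms $\pm2\eta\nu\,\ell(z^+)$ cancel. ■

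### 3.4 Main Convergence Argument

**Theorem 1** *Let Assumption 1 hold, and run OSA with an oracle as in Definition 1 and the parameters (3.2). Then, for all $N\ge1$,*

$$\mathbb E[j(\bar z_N)-j(z^\star)]\le\frac{R^2}{2\eta N}+\frac\eta2\,(D_1^2+K^2)\le(R^2+D_1^2+K^2)\,N^{-a/2}. \tag{3.5}$$

*Proof* Let $V_k\triangleq\|z_k-z^\star\|^2+\lambda_k^2$. Apply Lemma 1 with $\ell=\ell_k$, $y=z_k-\eta J_k'$, $\nu=\lambda_k$ and $z=z^\star$. By (3.3), $z^+=z_{k+1}$ and $\lambda_{k+1}^2\le(\nu+\eta\ell(z^+))^2$. Expanding $\|y-z^\star\|^2$ gives

$$V_{k+1}\le V_k+2\eta\big[(J_k',z^\star-z_k)+\lambda_k\ell_k(z^\star)\big]+\eta^2(D_1^2+K^2).$$

Since $\lambda_k\ge0$ is $\mathcal F_k$-measurable, (3.1) shows that the bracket has conditional mean at most $j^\star-j(z_k)$. Take expectations, sum over $k=1,\dots,N$, and use $V_1\le R^2$ and $V_{N+1}\ge0$:

$$2\eta\sum_{k=1}^N\mathbb E[j(z_k)-j^\star]\le R^2+N\eta^2(D_1^2+K^2).$$

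Divide by $2\eta N$. Convexity of $j$ gives the first inequality in (3.5), and (3.4) gives the second. ■

*Remark 1* The explicit bound in the proof of [4, Thm. 1] is

$$\frac{R^2\sqrt{\Delta_N}}{2N}+\frac{s\sqrt{\Delta_N}}{2N}\,(D_1^2+K^2),\qquad s=\lceil N/\Delta_N\rceil.$$

The middle term of (3.5) is this expression with $s$ replaced by $N/\Delta_N\le s$. Thus Theorem 1 recovers that result in full, including its constants.

### 3.5 Feasibility and Convergence of the Controls

The proof of Theorem 1 is complete at this point. To obtain (1.3), we repeat it with a shifted multiplier. For $\mu\ge0$, set

$$C(\mu)\triangleq R^2+\mu^2+(D_1+\mu D_2)^2+K^2.$$

**Proposition 1** *Under the hypotheses of Theorem 1, every constant $\mu\ge0$ satisfies*

$$\mathbb E[j(\bar z_N)-j^\star+\mu g(\bar z_N)]\le C(\mu)\,N^{-a/2}. \tag{3.6}$$

*Proof* Let $V_k\triangleq\|z_k-z^\star\|^2+(\lambda_k-\mu)^2$. Apply Lemma 1 with $\ell=\ell_k$, $y=z_k-\eta(J_k'+\mu G_k')$, $\nu=\lambda_k-\mu$ and $z=z^\star$. Again $z^+=z_{k+1}$. Also $|\lambda_{k+1}-\mu|\le|\nu+\eta\ell(z^+)|$, because $\max\{0,\cdot\}$ is nonexpansive and fixes $\mu$. Expanding $\|y-z^\star\|^2$ and using $(G_k',z^\star-z_k)-\ell_k(z^\star)=-G_k$, we obtain

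$$V_{k+1}\le V_k+2\eta\big[(J_k',z^\star-z_k)+\lambda_k\ell_k(z^\star)-\mu G_k\big]+\eta^2\big((D_1+\mu D_2)^2+K^2\big).$$

The bracket has conditional mean at most $j^\star-j(z_k)-\mu g(z_k)$. Now sum as before, using $V_1\le R^2+\mu^2$, the convexity of $j+\mu g$, and (3.4). ■

It remains to choose $\mu$. For this we need the classical existence of a Lagrange multiplier, whose proof is short for a single constraint.

**Lemma 2** *Let Assumption 1 hold, and suppose that $g(\hat z)<0$ for some $\hat z\in\mathcal Z_{\rm ad}$. Then there is a number $\lambda^\star$ with $0\le\lambda^\star\le(j(\hat z)-j^\star)/|g(\hat z)|$ such that*

$$h(z)\triangleq j(z)-j^\star+\lambda^\star g(z)\ge0\qquad\forall\,z\in\mathcal Z_{\rm ad}. \tag{3.7}$$

*Proof* Let $\lambda^\star$ be the infimum of $(j(x)-j^\star)/|g(x)|$ over all $x\in\mathcal Z_{\rm ad}$ with $g(x)<0$. The stated bounds on $\lambda^\star$, and (3.7) in the case $g(z)\le0$, are immediate. If $g(z)>0>g(x)$, the convex combination of $z$ and $x$ with weights proportional to $|g(x)|$ and $g(z)$ is feasible. By convexity of $j$,

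$$0\le|g(x)|\,(j(z)-j^\star)+g(z)\,(j(x)-j^\star).$$

Divide by $|g(x)|$ and take the infimum over $x$. ■

**Corollary 1** *In addition to the hypotheses of Theorem 1, suppose that $\Phi(\hat z)<\varepsilon$ for some $\hat z\in\mathcal Z_{\rm ad}$, and let $\lambda^\star$ be as in Lemma 2. Then*

$$\mathbb E[\Phi(\bar z_N)]\le\varepsilon+C(\lambda^\star+1)\,N^{-a/2}. \tag{3.8}$$

*If $j$ is also strongly convex with modulus $\sigma>0$, then*

$$\mathbb E\big[\|\bar z_N-z^\star\|^2\big]\le\frac{2C(\lambda^\star)}\sigma\,N^{-a/2}. \tag{3.9}$$

*Proof* For $\mu=\lambda^\star+1$, the left side of (3.6) equals $\mathbb E[h(\bar z_N)+g(\bar z_N)]$. Since $h\ge0$, this gives (3.8).

Next, $h(z^\star)=\lambda^\star g(z^\star)\le0$. If $j$ is strongly convex, then so is $h$, and for $z\in\mathcal Z_{\rm ad}$ and $t\in(0,1)$,

$$0\le h\big(z^\star+t(z-z^\star)\big)\le t\,h(z)-\frac\sigma2\,t(1-t)\|z-z^\star\|^2.$$

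Dividing by $t$ and letting $t\downarrow0$ yields $\frac\sigma2\|z-z^\star\|^2\le h(z)$. Now (3.9) follows from (3.6) with $\mu=\lambda^\star$. ■

*Remark 2* Estimate (3.8) is [4, Prop. 4] with an explicit constant. Estimate (3.9) addresses [4, Rem. 7], where a rate for the controls is indicated only when the constraint is inactive at $z^\star$. Here the constraint may be active.

## 4 Conclusion and Outlook

For convex problems on a bounded set with an unbiased, bounded oracle, the objective rate of OSA follows from one projection inequality and a telescoping sum. Under strict feasibility, shifting the multiplier in the same inequality gives the feasibility rate and, for strongly convex objectives, a rate for the averaged control.

Our estimates hold in expectation and for a fixed objective. The drift analysis of [10] also gives feasibility bounds for arbitrarily varying objectives, as well as bounds with high probability. We have not addressed whether those results admit a similarly short proof.
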